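# Gaussian Tail Bounds at Every Sample Size for Unbiased Regression Adjustment with Arbitrary Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abadie, Ghadiri, Jadbabaie, and JafariNodeh (2025) derive the exact mean and variance of leave-one-out regression adjustment (LOORA). This article extends that finite-sample guarantee from two moments to the tails of the studentized estimator. With bounded outcomes and smoothly truncated fitted values, the estimator remains exactly unbiased. Its normal confidence interval, widened by $O(\log(1/\alpha)/n)$, covers with probability at least $1-\alpha$ at every sample size $n$. The result holds under simple and complete random assignment, and its constant does not depend on the number of covariates, their leverage, or the ridge penalty. Lower bounds show that the normal quantile, the order of the widening, and the order of the cost of covariates cannot be improved.

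## 1. Introduction

Randomization lets an experimenter make probability statements about a treatment effect without modeling outcomes. Regression adjustment sharpens those statements, but it usually replaces exact guarantees with large-sample approximations.

Abadie, Ghadiri, Jadbabaie, and JafariNodeh (2025), henceforth AGJJ, recover two exact guarantees. Their main theorem shows that LOORA is unbiased and gives its variance in every finite population. Two moments do not determine a coverage probability, however. For inference, AGJJ rely on a central limit theorem with a fixed number of bounded, well-conditioned covariates, so that every leverage score is $O(1/n)$. Their applications have 32 covariates for 36 units and 53 covariates for 123 units.

This article proves a finite-sample tail bound with no condition on the covariates. Suppose that outcomes lie in $[-L,L]$. For a truncated version $\widehat\tau$ of LOORA and an explicit standard error $\widehat\sigma/n$, Theorem 3 states that
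$$
\mathbb P\left(\widehat\tau-\tau>t\,\frac{\widehat\sigma}{n}+\frac{KLt^2}{n}\right)\le 1-\Phi(t)\qquad\text{for all } n \text{ and all } t\ge1. \tag{1}
$$
The constant $K$ depends only on how close the assignment probabilities come to zero or one.

Inequality (1) has three consequences. First, it gives intervals with guaranteed coverage whose multiplier is the normal quantile. Second, it applies when the number of covariates $k$ is proportional to $n$ or larger, because $\widehat\sigma$ accounts for the covariances between units that enter AGJJ's exact variance. Third, the expected half-length is at most
$$
\frac{t\sqrt{V_*+CL^2k}}{n}+\frac{CLt^2}{n},
$$
where, with equal assignment probabilities and no penalty, $V_*/n^2$ is the variance targeted by the standard error of Lin (2013). Theorem 4 shows that each term is needed.

The bound $L$ must be known, and we do not evaluate $K$ numerically. Section 5.2 discusses both limitations.

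### 1.1. Related Work

Unbiasedness through leave-one-out fitting goes back to Aronow and Middleton (2013) and Wu and Gagnon-Bartsch (2018). The latter also study the covariances between leave-one-out terms, and handle fixed group sizes by dropping a unit from the opposite arm. Spiess (2025) characterizes unbiased estimators by leave-one-out and leave-two-out structure. Our estimator combines these devices with AGJJ's regression.

Lei and Ding (2021), Chang, Middleton, and Aronow (2024), and Zhao et al. (2024) study adjustment with a growing number of covariates. Lu, Yang, and Wang (2023) obtain normal limits and confidence intervals with $k$ proportional to $n$. The coverage guarantees in this literature are asymptotic.

The closest finite-sample result is Song (2026), who bounds the error of least squares adjustment under complete randomization in any dimension. His radius depends on unobserved potential outcomes, contains a bias term, and has multiplier $\sqrt{2\log(2/\alpha)}$. Sandoval et al. (2026) and Freidling (2026) derive design-based intervals from concentration inequalities. The multiplier $\sqrt{2\log(2/\alpha)}$, typical of such inequalities, is $2.72$ at $\alpha=0.05$, against $1.96$ in (1).

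For bounded observations with a common mean, finite-sample validity is known to be compatible with the normal multiplier (Romano and Wolf, 2000; Austern and Mackey, 2022; Ming et al., 2026; Martinez-Taboada and Ramdas, 2026). Those results do not apply here. The summands of LOORA have different, unidentified means, and each depends on every assignment.

Our proof uses Stein's method. Its starting inequality follows Shao and Zhang (2019) and Zhang (2019), with antisymmetric functions as in Chatterjee (2007). The main work is to control the terms of that inequality for a nonlinear, studentized leave-one-out statistic, uniformly over covariate matrices.

### 1.2. Notation

Products of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|U\|_s=(\mathbb E|U|^s)^{1/s}$. The standard normal distribution function is $\Phi$. The constants $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $m$ in Assumption 2 and on the function $\rho$ fixed in Section 3.1.

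## 2. Finite Population Framework

There are $n\ge2$ units with fixed potential outcomes $y_i^{(1)},y_i^{(0)}$ and a fixed covariate matrix $\mathbf X\in\mathbb R^{n\times k}$. Let $\tau_i=y_i^{(1)}-y_i^{(0)}$, collected in $\boldsymbol\tau$. The estimand is $\tau=n^{-1}\sum_i\tau_i$. Unit $i$ receives treatment $d_i\in\{0,1\}$ and reveals $y_i=y_i^{(d_i)}$.

Under *simple random assignment*, the $d_i$ are independent with means $p_i$. Under *complete random assignment*, a uniformly chosen set of $n_T$ units is treated, and we put $p_i=n_T/n$. Define
$$
z_i=2d_i-1,\qquad q_i=p_id_i+(1-p_i)(1-d_i),\qquad r_i=\sqrt{p_i(1-p_i)}.
$$
We maintain two assumptions.

**Assumption 1 (bounded outcomes).** $|y_i^{(1)}|,|y_i^{(0)}|\le L$ for a known $L>0$.

**Assumption 2 (positivity).** $m\le p_i\le1-m$ for some $m\in(0,1/2]$.

Let $\widetilde{\mathbf X}$ have rows $\mathbf x_i^\top/r_i$. For $\lambda\ge0$, set
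$$
\mathbf H=(h_{ij})=\widetilde{\mathbf X}(\widetilde{\mathbf X}^\top\widetilde{\mathbf X}+\lambda\mathbf I)^{+}\widetilde{\mathbf X}^\top,\qquad k_\lambda=1+\operatorname{tr}\mathbf H\le1+\min\{k,n\}.
$$
As in AGJJ, the signal and its unbiased proxy are
$$
\mu_i=\frac{(1-p_i)y_i^{(1)}+p_iy_i^{(0)}}{r_i},\qquad \widetilde y_i=\frac1{q_i}\Big(\frac{1-p_i}{p_i}\Big)^{z_i/2}y_i.
$$
When $\lambda=0$, the best fixed linear adjustment under simple random assignment has variance $\|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2/n^2$.

## 3. Truncated Leave-One-Out Regression Adjustment

### 3.1. The Estimator

Fix an odd, four times continuously differentiable function $\rho$ with $0\le\rho'\le1$, $\rho(u)=u$ on $[-1,1]$, and $\rho'=0$ outside $[-2,2]$. Let $\rho_L(u)=L\rho(u/L)$.

Also fix a symmetric matrix $\mathbf P$ with $\mathbf 0\preceq\mathbf P\preceq\mathbf I$ and $\operatorname{tr}\mathbf P\le k_\lambda$. It removes explained effect heterogeneity from the standard error, as in Fogarty (2018). Natural choices are $\mathbf 1\mathbf 1^\top/n$ and $\mathbf H$.

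**Algorithm 1.** The inputs are the data, $L$, $\lambda$, $\mathbf P$, and a floor $b\in(0,1]$.

1. With $\gamma_i=1/\max\{1-h_{ii},1/2\}$, compute for all $i\ne j$
$$
a_i=\rho_L\Big(r_i\gamma_i\sum_{l\ne i}h_{il}\widetilde y_l\Big),\qquad a_{ij}=\rho_L\Big(r_i\gamma_i\sum_{l\ne i,j}h_{il}\widetilde y_l\Big).
$$
2. Under simple random assignment, set $\bar a_i=a_i$. Under complete random assignment, let $\bar a_i$ be the average of $a_{ij}$ over the units $j$ with $d_j\ne d_i$.
3. Compute
$$
\psi_i=\frac{z_i}{q_i}(y_i-a_i),\qquad c_{ij}=\frac{z_iz_j}{q_iq_j}(a_i-a_{ij})(a_j-a_{ji}),
$$
$$
\widehat V=\sum_i\psi_i^2+\sum_{i\ne j}\big[(1+P_{ij})c_{ij}-P_{ij}\psi_i\psi_j\big].
$$
4. Return
$$
\widehat\tau=\frac1n\sum_i\frac{z_i}{q_i}(y_i-\bar a_i),\qquad \widehat\sigma^2=\max\{\widehat V,\ bL^2k_\lambda\}.
$$

Given $\mathbf H$, the algorithm takes $O(n^2)$ operations. When $h_{ii}\le1/2$, the argument of $\rho_L$ in $a_i$ is AGJJ's fitted value $\mathbf x_i^\top\widehat{\boldsymbol\beta}_\lambda^{(-i)}$. Truncation changes that value only if it falls outside $[-L,L]$.

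### 3.2. Bias and Variance

Let $\sigma^2=n^2\operatorname{Var}(\widehat\tau)$, and measure effect heterogeneity by
$$
D=\boldsymbol\tau^\top(\mathbf I-\mathbf P)\boldsymbol\tau+\sum_iP_{ii}\tau_i^2\ \ge0.
$$

**Theorem 1.** *Under both designs, $\mathbb E\widehat\tau=\tau$ and $\operatorname{Var}(\widehat V)\le CL^4n$. Under simple random assignment,*
$$
\sigma^2=\sum_i\mathbb E\Big(\mu_i-\frac{a_i}{r_i}\Big)^2+\sum_{i\ne j}\mathbb E c_{ij}\ \le\ \|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2+CL^2k_\lambda, \tag{2}
$$
*and $\mathbb E\widehat V=\sigma^2+D$. Under complete random assignment,*
$$
\sigma\le\big(\|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2+CL^2k_\lambda\big)^{1/2}+CL.
$$

When leverages are at most $1/2$ and truncation is inactive, the equality in (2) is AGJJ's variance formula. The upper bound contains no factor $(1-h_{ii})^{-1}$.

AGJJ's standard error omits the terms $c_{ij}$. Their sum is negligible for fixed $k$, but its mean can be positive and of order $n$ when $k$ is proportional to $n$.

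### 3.3. Normal Approximation

**Theorem 2.** *Under both designs, if $\sigma>0$, then*
$$
\sup_x\big|\mathbb P\big(n(\widehat\tau-\tau)\le\sigma x\big)-\Phi(x)\big|\le\frac{CL\big(\|(\mathbf I-\mathbf H)\boldsymbol\mu\|+L\sqrt{k_\lambda}\big)}{\sigma^2}.
$$

If $\sigma^2$ is of order $L^2n$, the error is $O(n^{-1/2})$ for every $\mathbf X$ and $\lambda$.

### 3.4. Confidence Intervals

The next theorem is the main result. Define
$$
V_*=\|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2+\boldsymbol\tau^\top(\mathbf I-\mathbf P)\boldsymbol\tau .
$$

**Theorem 3.** *There is a constant $K$, depending only on $m$ and $\rho$, such that under both designs, for all $n$, $\mathbf X$, $\lambda$, $\mathbf P$, $b\in(0,1]$, and $t\ge1$,*
$$
\mathbb P\big(n(\widehat\tau-\tau)>t\widehat\sigma+KLt^2/b\big)\le1-\Phi(t).
$$
*The same bound holds for $n(\tau-\widehat\tau)$. Moreover, $\mathbb E\widehat\sigma\le(V_*+CL^2k_\lambda)^{1/2}+CL$.*

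Inequality (1) is the case $b=1$. Adding the two tails gives the following.

**Corollary 1.** *Let $\alpha\le0.3$ and $t=\Phi^{-1}(1-\alpha/2)$. The interval*
$$
\widehat\tau\pm\frac{t\widehat\sigma+KLt^2/b}{n} \tag{3}
$$
*contains $\tau$ with probability at least $1-\alpha$. For $b=1$, its expected half-length is at most $\{t(V_*+CL^2k_\lambda)^{1/2}+CLt^2\}/n$.*

Suppose that $p_i=p$, $\lambda=0$, $\mathbf P=\mathbf H$, and $\mathbf X$ contains an intercept. Then
$$
V_*=\frac{\|(\mathbf I-\mathbf H)\mathbf y^{(1)}\|^2}{p}+\frac{\|(\mathbf I-\mathbf H)\mathbf y^{(0)}\|^2}{1-p}, \tag{4}
$$
and $V_*/n^2$ is the target of Lin's sandwich variance estimator. For fixed $\alpha$ and $V_*$ of order $L^2n$, the expected half-length of (3) is at most $t\sqrt{V_*}/n$ times $1+O(k/n+n^{-1/2})$.

The interval can also be asymptotically exact when $k$ is large. Take simple random assignment, constant effects, $\mathbf P=\mathbf 1\mathbf 1^\top/n$, and fixed $b$ with $\sigma^2\ge2bL^2n$. Theorem 1 gives $\widehat\sigma/\sigma\to1$ in probability. By Theorem 2, coverage then tends to $1-\alpha$, however $k$ grows.

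## 4. Lower Bounds on Interval Length

Take $L=1$ and $p_i=1/2$, under either design. Let $\mathbf X$ have rank $k\le n/2$ and contain an intercept, and let $V_*$ be as in (4). Call an interval $I$ *honest* if it covers $\tau$ with probability at least $1-\alpha$ for every population satisfying Assumption 1. It need not be centered at an unbiased estimator. Define
$$
R(\mathbf X,V)=\inf_{I\text{ honest}}\ \sup_{V_*\le V}\ \frac n2\,\mathbb E|I|.
$$

**Theorem 4.** *Let $\alpha\le0.3$ and $t=\Phi^{-1}(1-\alpha/2)$. Suppose that $j\ge0$ units have leverage one.*

*(a) If $0\le V\le n/(4\log n)$, then, with $C_\alpha$ depending only on $\alpha$,*
$$
R(\mathbf X,V)\ge t\Big(V\,\frac{n-j}{n-k}+j\Big)^{1/2}-C_\alpha .
$$

*(b) If $2^{-n/2}\le\alpha\le1/32$, then $R(\mathbf X,0)\ge ct^2$ for an absolute constant $c>0$.*

An intercept together with $k-1$ single-unit indicators gives $j=k-1$. Hence, in the range of part (a),
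$$
t\sqrt{V+k-1}-C_\alpha\ \le\ \sup_{\mathbf X}R(\mathbf X,V)\ \le\ t\sqrt{V+Ck}+Ct^2 .
$$
Interval (3) therefore has the optimal leading constant and the optimal order of dependence on $k$. Part (b) shows that the order $t^2\asymp\log(1/\alpha)$ of its last term is also necessary.

## 5. Discussion

Table 1 compares the available guarantees.

**Table 1. Properties of design-based intervals**

| | Uses covariates | Unbiased center | Coverage at every $n$ | Normal multiplier |
|---|---|---|---|---|
| AGJJ | yes | yes | no | yes |
| Lu, Yang, and Wang (2023) | yes | no | no | yes |
| Song (2026) | yes | no | with an oracle radius | no |
| Sandoval et al. (2026) | no | yes | yes | no |
| Interval (3) | yes | yes | yes | yes |

### 5.1. Comparison with LOORA

The results also cover AGJJ's Horvitz–Thompson estimator without modification. Suppose that all $h_{ii}\le1/2$. By Cauchy–Schwarz, its fitted values are at most $CL\sqrt{nh_{ii}}$ in absolute value under every assignment. Assumption 1 remains true if $L$ is replaced by
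$$
L'=CL\Big(1+\sqrt{n\max_ih_{ii}}\Big),\qquad C\ge1.
$$
With this bound, Algorithm 1 returns LOORA-HT under simple random assignment. AGJJ's assumptions keep $L'$ bounded and give $h_{ii}\le1/2$ for large $n$, so (1) holds for LOORA-HT itself. Truncation at $L$ is what removes the leverage factor.

Under complete random assignment, $\widehat\tau$ is a truncated and slightly reweighted version of their leave-two-out form of LOORA-DM.

AGJJ's standard error includes the full heterogeneity $\sum_i(\tau_i-\tau)^2$. In the setting of (4), ours includes only the part that the covariates do not explain, up to $O(L^2k)$. If $k=o(n)$ and the explained part is of order $L^2n$, interval (3) is shorter to first order.

### 5.2. Limitations

A restriction like Assumption 1 is needed at small $\alpha$, since a single unobserved outcome can otherwise move $\tau$ arbitrarily (compare Bahadur and Savage, 1956).

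The proof gives a finite $K$, but we have not evaluated it, and the value it yields is unlikely to be small. Using (3) in a small trial would require a numerical bound. Any sequence $K_n\to\infty$ with $K_n=o(\sqrt n)$ gives guaranteed coverage beyond a sample size that does not depend on the population, and adds $o(n^{-1/2})$ to the length.

Finally, unlike Sandoval et al. (2026), we do not optimize the dependence on $m$.

## 6. Conclusion

For bounded outcomes, leave-one-out regression adjustment supports guaranteed coverage as well as exact unbiasedness, and guaranteed coverage costs nothing to first order. This holds for every covariate matrix and both standard designs. Small explicit constants, and versions for stratified and clustered experiments, are left for future work.

## Appendix A. Probability Tools

### A.1. Local Changes of the Assignment

We regard statistics as functions of $\mathbf d\in\{0,1\}^n$, with the $p_i$ held fixed. Let $\xi_i=(d_i-p_i)/r_i$. For a set $S$ of one or two units, $\Psi^S$ is the value of $\Psi$ after their assignments are switched. Put $\boldsymbol\eta=\boldsymbol\xi-\boldsymbol\xi^S$, so that $\eta_i=z_i/r_i$ on $S$ and $\eta_i=0$ elsewhere. Write $x(S)=\sum_{i\in S}x_i$.

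The difference $\partial_i\Psi=r_iz_i(\Psi-\Psi^{\{i\}})$ does not depend on $d_i$. At each $\mathbf d$, define
$$
|\nabla\Psi|=\min\big\{\|\mathbf x\|:\ \mathbf x\ge0,\ |\Psi-\Psi^S|\le x(S)\text{ whenever }1\le|S|\le2\big\}.
$$
This quantity is subadditive and does not increase when a 1-Lipschitz map is applied to $\Psi$. It also satisfies
$$
|\Psi-\Psi^S|\le\sqrt2\,|\nabla\Psi|,\qquad
|\nabla(\Psi_1\Psi_2)|\le|\Psi_1||\nabla\Psi_2|+|\Psi_2||\nabla\Psi_1|+\sqrt2\,|\nabla\Psi_1||\nabla\Psi_2|. \tag{A.1}
$$

For a function $U(\mathbf d,S)$, define, under simple and complete random assignment respectively,
$$
\langle U\rangle=\sum_i(1-q_i)\,U(\mathbf d,\{i\}),\qquad
\langle U\rangle=\frac1n\sum_{i:d_i=1}\sum_{j:d_j=0}U(\mathbf d,\{i,j\}).
$$
In both cases $\langle 1\{i\in S\}\rangle=1-q_i$. Also, a switch and its reverse have the same product of probability and weight. Therefore
$$
\langle\boldsymbol\eta\rangle=\boldsymbol\xi,\qquad \langle x(S)^2\rangle\le2\|\mathbf x\|^2,\qquad \mathbb E\langle U\rangle=\mathbb E\langle U^S\rangle. \tag{A.2}
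$$

**Lemma A.1.** *Under both designs, $\|\Psi-\mathbb E\Psi\|_s\lesssim\sqrt s\,\big\||\nabla\Psi|\big\|_s$ for all $s\ge2$.*

*Proof.* Under Assumption 2, both designs satisfy the logarithmic Sobolev inequality
$$
\operatorname{Ent}(\Psi^2):=\mathbb E[\Psi^2\log\Psi^2]-\mathbb E\Psi^2\log\mathbb E\Psi^2\lesssim\mathbb E\langle(\Psi-\Psi^S)^2\rangle .
$$
See Boucheron, Lugosi, and Massart (2013, Chapter 5) for the first design and Lee and Yau (1998) for the second. This implies the Poincaré inequality, which gives the case $s=2$.

For larger $s$ we follow Aida and Stroock (1994). Let $U=|\Psi-\mathbb E\Psi|$. By (A.2) and convexity,
$$
\mathbb E\langle(U^{s/2}-(U^S)^{s/2})^2\rangle=2\,\mathbb E\langle(U^{s/2}-(U^S)^{s/2})_+^2\rangle\le s^2\,\mathbb E[U^{s-2}|\nabla\Psi|^2].
$$
Hölder's inequality then gives
$$
\tfrac{d}{ds}\|U\|_s^2=2s^{-2}\|U\|_s^{2-s}\operatorname{Ent}(U^s)\lesssim\big\||\nabla\Psi|\big\|_s^2 .
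$$
Integrate from $2$ to $s$. ∎

### A.2. A Gaussian Tail Bound

Let $G(\mathbf d,S)$ and $\overline G(\mathbf d,S)$ satisfy $G^S=-G$ and $\overline G^{\,S}=\overline G\ge|G|$. Put $W=\langle G\rangle$. For a statistic $F$, let
$$
\Gamma_F=\tfrac12\langle G\,(F-F^S)\rangle,\qquad \Gamma_F^*=\tfrac12\langle\overline G\,(F-F^S)\rangle .
$$
By (A.2),
$$
\mathbb EW=0,\qquad \mathbb E[WF]=\mathbb E\Gamma_F,\qquad \mathbb E\Gamma_F^*=0. \tag{A.3}
$$

Suppose that $f$ is absolutely continuous and that $\omega+f'$ and $\omega-f'$ are nondecreasing. For $u$ between $x$ and $y$, the value $f'(u)$ is within $|\omega(x)-\omega(y)|/2$ of $(f'(x)+f'(y))/2$. Hence
$$
\big|f(x)-f(y)-\tfrac12(x-y)(f'(x)+f'(y))\big|\le\tfrac12(x-y)(\omega(x)-\omega(y)).
$$
Insert this in $\mathbb E[Wf(F)]=\mathbb E\Gamma_{f(F)}$ and use (A.2) to obtain
$$
\big|\mathbb E[Wf(F)]-\mathbb E[\Gamma_Ff'(F)]\big|\le\mathbb E[\Gamma_F^*\,\omega(F)]. \tag{A.4}
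$$

For $t\in\mathbb R$, let $\beta=1-\Phi(t)$ and $f_t(x)=\Phi(x\wedge t)(1-\Phi(x\vee t))/\Phi'(x)$. Then
$$
f_t'(x)-xf_t(x)=\beta-1\{x>t\},\qquad 0<f_t\le1, \tag{A.5}
$$
and $xf_t(x)+\beta$ increases from $0$ to $1$ (Chen, Goldstein, and Shao, 2011, Lemmas 2.2 and 2.3). So (A.4) applies to $f_t$ with
$$
\omega_t(x)=xf_t(x)+\beta+1\{x>t\},\qquad |f_t'|\le\omega_t\le2 .
$$

**Lemma A.2.** *Let $t\ge1$ and $s=2t^2$. Suppose that, for some $\sigma\ge0$,*
$$
\|\Gamma_F-\sigma^2\|_s\le\Delta,\qquad \|\Gamma_F^*\|_s\le\Delta,\qquad \|F-W\|_s\le\delta .
$$
*Then, for an absolute constant $C_0$,*
$$
\mathbb P\big(F>t\sqrt{\sigma^2+C_0\Delta}+C_0\delta\big)\le1-\Phi(t).
$$

*Proof.* We use the Mills ratio bound $1-\Phi(x)\ge\Phi'(x)/(1+x)$ for $x\ge0$. It gives $\beta^{-1/s}\le3$ and $f_t(x)\ge\beta/(1+|x|)$.

*Case 1: $\sigma=0$ or $300(\delta\sigma+t\Delta)>t\sigma^2$.* Here $\sigma\le300\delta/t+\sqrt{300\Delta}$. Apply (A.4) with $f(x)=x_+^{s-1}$ and $\omega=f'$. Hölder's inequality gives
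$$
\|F_+\|_s^s\le\delta\|F_+\|_s^{s-1}+s(\sigma^2+2\Delta)\|F_+\|_s^{s-2}.
$$
Thus $\|F_+\|_s\le\delta+\sqrt{s(\sigma^2+2\Delta)}$, which is at most an absolute constant times $\delta+t\sqrt\Delta$. By Markov's inequality, $\mathbb P(F>3\|F_+\|_s)\le3^{-s}\le\beta$.

*Case 2: otherwise.* Rescale so that $\sigma=1$. Then $c:=300(\delta+t\Delta)\le t$, and in particular $300\Delta\le1$. Put
$$
T=F-c,\qquad \pi=\mathbb P(T>t),\qquad \bar f=\mathbb Ef_t(T),
$$
and suppose that $\pi>\beta$. By (A.4) and (A.5),
$$
\beta-\pi\ge c\bar f-\mathbb E[|F-W|f_t(T)]-\mathbb E[(|\Gamma_F-1|+|\Gamma_F^*|)\,\omega_t(T)]. \tag{A.6}
$$
By (A.3), $\|F\|_2^2\le1+\Delta+\delta\|F\|_2$, so $\mathbb E|T|\le2+2c$. Jensen's inequality gives
$$
\bar f\ge\frac{\beta}{3+2c}\ge\frac\beta{5t}.
$$
By Hölder's inequality and $(5t)^{1/s}\le\sqrt5$, the first expectation in (A.6) is at most $\delta\bar f^{\,1-1/s}\le7\delta\bar f$.

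Next, $\beta<\mathbb E\omega_t(T)\le t\bar f+\beta+2\pi\le t\bar f+3\pi$. The second expectation is therefore at most
$$
2\Delta\,(2/\beta)^{1/s}\,\mathbb E\omega_t(T)\le10\Delta(t\bar f+3\pi).
$$
Since $c\ge300\Delta$ and $300\Delta\le1$, we conclude that
$$
\beta-\pi\ge\frac c2\bar f-30\Delta\pi\ge\frac{c\,\beta}{2(3+2c)}-30\Delta\pi\ge30\Delta(\beta-\pi).
$$
As $30\Delta<1$, this contradicts $\pi>\beta$. So $\mathbb P(F>t+c)\le\beta$. Finally, $t+c\le t\sqrt{1+900\Delta}+300\delta$. ∎

## Appendix B. Main Proofs

By scaling, take $L=1$. Under either design, $\mathbb E_0$ denotes expectation with independent assignments and the same $p_i$.

### B.1. Representation of the Error

Let $\mathbf A$ be $\mathbf H$ with its diagonal set to zero. Since $\mathbf 0\preceq\mathbf H\preceq\mathbf I$,
$$
\sum_jh_{ij}^2\le h_{ii}\le1,\qquad \|\mathbf A\|\le1,\qquad \|\mathbf A\|_F^2\le\operatorname{tr}\mathbf H\le n .
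$$
The proxy $\widetilde y_i$ is a bounded function of $d_i$ with mean $\mu_i$. So $\widetilde y_i=\mu_i+\theta_i\xi_i$ for nonrandom $\theta_i=O(1)$. Put $\mathbf B=\mathbf A\operatorname{diag}(\boldsymbol\theta)$, $\boldsymbol\varepsilon=\mathbf B\boldsymbol\xi$, and
$$
\varphi_i(u)=\mu_i-r_i^{-1}\rho\big(r_i\gamma_i((\mathbf A\boldsymbol\mu)_i+u)\big).
$$
The function $\varphi_i$ and its first four derivatives are $O(1)$. Define
$$
g_i=\mu_i-\frac{a_i}{r_i}=\varphi_i(\varepsilon_i),\qquad
g_{ij}=\mu_i-\frac{a_{ij}}{r_i}=\varphi_i(\varepsilon_i-h_{ij}\widetilde y_j),\qquad e_i=\varphi_i(0).
$$
Here $g_i$ does not depend on $d_i$, and $g_{ij}$ depends on neither $d_i$ nor $d_j$.

Because $|r_i\mu_i|\le1$, we have $\rho(r_i\mu_i)=r_i\mu_i$. If $h_{ii}\le1/2$, the Lipschitz property of $\rho$ gives $(1-h_{ii})|e_i|\le|((\mathbf I-\mathbf H)\boldsymbol\mu)_i|$. Since $e_i=O(1)$, it follows that $e_i^2\le((\mathbf I-\mathbf H)\boldsymbol\mu)_i^2+Ch_{ii}$. This last bound is immediate if $h_{ii}>1/2$. Thus
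$$
\|\mathbf e\|^2\le\|(\mathbf I-\mathbf H)\boldsymbol\mu\|^2+Ck_\lambda. \tag{B.1}
$$
Set $\nu=(\|\mathbf e\|^2+k_\lambda)^{1/2}$, so that $1\le\nu\lesssim\sqrt n$.

Checking both values of $d_i$ gives $z_i/q_i=\xi_i/r_i$ and $z_iy_i/q_i=\tau_i+\xi_i\mu_i$. Hence
$$
\psi_i=\tau_i+\xi_ig_i,\qquad c_{ij}=\xi_i\xi_j(g_i-g_{ij})(g_j-g_{ji}).
$$
Let $G=\eta_ig_i$ for $S=\{i\}$, and $G=\eta_ig_{ij}+\eta_jg_{ji}$ for $S=\{i,j\}$. Then $G^S=-G$, and under both designs
$$
W:=\langle G\rangle=\sum_i\xi_i\Big(\mu_i-\frac{\bar a_i}{r_i}\Big)=n(\widehat\tau-\tau).
$$

Let $W_0=\boldsymbol\xi^\top\mathbf g$. Under simple random assignment, $W=W_0$. Under complete random assignment, expand
$$
g_{ij}-g_i=-\varphi_i'(\varepsilon_i)h_{ij}\widetilde y_j+O(h_{ij}^2).
$$
The linear terms contribute to $W-W_0$ two bilinear forms of $\mathbf A$ in vectors with bounded entries, each divided by an arm size. The remainders contribute $O(\|\mathbf A\|_F^2/n)$. Therefore
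$$
|W-W_0|\lesssim1. \tag{B.2}
$$

Under independent assignment, $\mathbb E_0[\xi_ig_i]=0$. For $i\ne j$, conditioning on the other assignments gives
$$
\mathbb E_0[\xi_i\xi_jg_ig_j]=\mathbb E_0[\partial_jg_i\,\partial_ig_j]=\mathbb E_0c_{ij}=O(h_{ij}^2).
$$
A second-order expansion of $\varphi_i^2$ gives $\mathbb E_0g_i^2=e_i^2+O(h_{ii})$. Hence
$$
\sigma_0^2:=\mathbb E_0W_0^2=\sum_i\mathbb E_0g_i^2+\sum_{i\ne j}\mathbb E_0c_{ij}=\|\mathbf e\|^2+O(k_\lambda). \tag{B.3}
$$
Also, $\mathbb E_0\psi_i^2=\tau_i^2+\mathbb E_0g_i^2$ and $\mathbb E_0[\psi_i\psi_j]=\tau_i\tau_j+\mathbb E_0c_{ij}$. Substituting,
$$
V_0:=\mathbb E_0\widehat V=\sigma_0^2+D. \tag{B.4}
$$

### B.2. Bounds That Do Not Depend on Leverage

Let $\ell_i=h_{ii}+1/n$. Call $\chi_{ij}(d_i,d_j,\varepsilon_i,\varepsilon_j)$ *smooth* if it and its first and second derivatives in the last two arguments are $O(1)$. When $i=j$, we allow the second derivative to be $O(\ell_i^{-1/2})$.

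**Lemma B.1.** *Let $\Psi=\sum_{i,j}w_{ij}\chi_{ij}$, with nonrandom $w_{ij}$ and smooth $\chi_{ij}$. Then $|\nabla\Psi|\lesssim\|\bar{\mathbf w}\|$ at every $\mathbf d$, where $\bar w_i=\sum_j(|w_{ij}|+|w_{ji}|)$.*

*Proof.* We have $\boldsymbol\varepsilon-\boldsymbol\varepsilon^S=\mathbf B\boldsymbol\eta$ and $(\mathbf B\boldsymbol\eta)_i^2\lesssim\sum_{l\in S}h_{il}^2$. Change the $\varepsilon$ arguments by Taylor's formula, and then change the $d$ arguments. This gives
$$
\Psi-\Psi^S=(\mathbf B^\top\mathbf c)^\top\boldsymbol\eta+O\Big(\sum_{l\in S}\big[(\mathbf M^\top\bar{\mathbf w})_l+\bar w_l\big]\Big),\qquad M_{il}=\frac{h_{il}^2}{\sqrt{\ell_i}},
$$
where $\mathbf c$ does not depend on $S$ and $|c_i|\lesssim\bar w_i$. It remains to note that $\|\mathbf B\|\lesssim1$ and that $\|\mathbf M\|\le1$, because
$$
\|\mathbf M\mathbf x\|^2\le\sum_i\frac{\sum_lh_{il}^2}{\ell_i}\sum_lh_{il}^2x_l^2\le\|\mathbf x\|^2 .\qquad∎
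$$

Define
$$
N=\nu+\|\mathbf B\boldsymbol\xi\|+\|\mathbf A(\boldsymbol\xi\,\boldsymbol\varphi'(0))\|,\qquad \bar g_i=\sqrt{g_i^2+\ell_i}.
$$
At every $\mathbf d$, we have $\|\bar{\mathbf g}\|\lesssim N\lesssim\sqrt n$.

Let $\mathcal U$ consist of the vectors obtained from $\mathbf g$ or $\bar{\mathbf g}$ by multiplying entry $i$ by an $O(1)$ function of $d_i$. Their entries are smooth, and $\|\mathbf B\boldsymbol\eta\|\lesssim\sum_{i\in S}\sqrt{h_{ii}}\le\bar g(S)$. So for $\mathbf u\in\mathcal U$ and nonrandom $\mathbf c$,
$$
\|\mathbf u\|\lesssim N,\qquad |\nabla(\mathbf c^\top\mathbf u)|\lesssim\|\mathbf c\|,\qquad \|\mathbf u-\mathbf u^S\|\lesssim\bar g(S). \tag{B.5}
$$

Next let $v_i=\partial_iW_0=g_i+\sum_{j\ne i}\xi_j\partial_ig_j$. Taylor's formula with integral remainder gives
$$
v_i=g_i+\big(\mathbf B^\top(\boldsymbol\xi\,\boldsymbol\varphi'(\boldsymbol\varepsilon))\big)_i+\sum_{j\ne i}h_{ij}^2\chi_{ij},
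$$
where $\chi_{ij}$ is smooth because $\varphi_j$ has four bounded derivatives. Thus Lemma B.1 applies to the three parts of $\mathbf c^\top\mathbf v$, with weights $c_i$, $(\mathbf B\mathbf c)_i$, and $c_ih_{ij}^2$. The symmetric matrix $(h_{ij}^2)$ has row sums, and hence norm, at most one. Therefore
$$
\|\mathbf v\|\lesssim N,\qquad |\nabla(\mathbf c^\top\mathbf v)|\lesssim\|\mathbf c\|,\qquad \|\mathbf v-\mathbf v^S\|\lesssim1. \tag{B.6}
$$
The first bound uses $|\varphi_i'(\varepsilon_i)-\varphi_i'(0)|\lesssim|\varepsilon_i|$. The third follows from the second and (A.1).

The bounds (B.5) and (B.6) hold for every $\mathbf d$ and every $\mathbf c$. At a given $\mathbf d$, we may therefore freeze $\mathbf c$ at the value of any random vector.

**Lemma B.2.** *For $s\ge2$, $\|N\|_s\lesssim\nu+\sqrt s$. If $c\ge0$ is nonrandom and $|\nabla\Psi|\lesssim N+c$ on $\{0,1\}^n$, then under both designs*
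$$
\|\Psi-\mathbb E_0\Psi\|_s\lesssim\sqrt s\,(\nu+c+\sqrt s).
$$

*Proof.* Let $Z=\|\mathbf M\boldsymbol\xi\|^2$ for a nonrandom matrix with $\|\mathbf M\|\lesssim1$. The covariance matrix of $\boldsymbol\xi$ has norm at most two, so $\mathbb EZ\le2\|\mathbf M\|_F^2$. From
$$
Z-Z^S=2\boldsymbol\eta^\top\mathbf M^\top\mathbf M\boldsymbol\xi-\|\mathbf M\boldsymbol\eta\|^2
$$
we get $|\nabla Z|\lesssim\sqrt Z+\|\mathbf M\|_F$. Lemma A.1 gives
$$
\|Z\|_s\lesssim\|\mathbf M\|_F^2+\sqrt s\,(\|Z\|_s^{1/2}+\|\mathbf M\|_F),
$$
and so $\|Z\|_s\lesssim\|\mathbf M\|_F^2+s$. This proves the bound on $N$. Lemma A.1 then gives the second claim with $\mathbb E\Psi$ in place of $\mathbb E_0\Psi$.

It remains to compare the two means under complete random assignment. We use the coupling of Hájek (1960). Let $\mathbb E^{(j)}$ denote expectation when $j$ uniformly chosen units are treated. Switching one random control unit, or one random treated unit, shows that
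$$
|\mathbb E^{(j+1)}\Psi-\mathbb E^{(j)}\Psi|\le\min\Big\{\frac{\mathbb E^{(j)}|\nabla\Psi|}{\sqrt{n-j}},\ \frac{\mathbb E^{(j+1)}|\nabla\Psi|}{\sqrt{j+1}}\Big\}.
$$
One of the denominators is at least $\sqrt{n/2}$. Put $x_j=|j-n_T|/\sqrt n$. Under $\mathbb E^{(j)}$, the mean of $\boldsymbol\xi$ has norm $O(x_j)$ and its covariance has norm $O(1)$. Thus $\mathbb E^{(j)}N\lesssim\nu+x_j$. Summing the increments gives
$$
|\mathbb E^{(j)}\Psi-\mathbb E\Psi|\lesssim(\nu+c)x_j+x_j^2 .
$$
Averaging over $j\sim\operatorname{Binomial}(n,n_T/n)$ yields $|\mathbb E_0\Psi-\mathbb E\Psi|\lesssim\nu+c$. ∎

We now choose $\overline G$. Let $h_S=|h_{ij}|$ if $S=\{i,j\}$, and $h_S=0$ if $S$ is a singleton. Then $\langle h_S^2\rangle\le1$, $h_S\le\bar g(S)$, and $G=\boldsymbol\eta^\top\mathbf g+O(h_S)$. For a large enough constant $C_1$,
$$
\overline G=C_1\big(\bar g(S)+\bar g^{\,S}(S)\big)
$$
satisfies $\overline G^{\,S}=\overline G\ge|G|$. Moreover, $\overline G=2C_1\bar g(S)+O(h_S)$, so $\langle\overline G^2\rangle\lesssim N^2$.

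**Lemma B.3.** *Under both designs, $\sigma\lesssim\nu$, $\sigma^2\le\sigma_0^2+C\nu$, and for $s\ge2$,*
$$
\|\Gamma_{W_0}-\sigma^2\|_s+\|\Gamma^*_{W_0}\|_s\lesssim\sqrt s\,(\nu+\sqrt s).
$$

*Proof.* **Step 1: Reduction to a bilinear form.** For a singleton, $W_0-W_0^S=\boldsymbol\eta^\top\mathbf v$. For $S=\{i,j\}$,
$$
W_0-W_0^S=\boldsymbol\eta^\top\mathbf v-\eta_j\big(v_j-v_j^{\{i\}}\big).
$$
By (B.6),
$$
\langle(W_0-W_0^S-\boldsymbol\eta^\top\mathbf v)^2\rangle\lesssim n^{-1}\sum_i\|\mathbf v-\mathbf v^{\{i\}}\|^2\lesssim1.
$$
Both $G$ and $\overline G$ have the form $u(S)+O(h_S)$ with $\mathbf u\in\mathcal U$, namely $u_i=z_ig_i/r_i$ and $u_i=2C_1\bar g_i$. By Cauchy–Schwarz, $2\Gamma_{W_0}$ and $2\Gamma_{W_0}^*$ each equal $Q_{\mathbf u}+O(N)$ for the corresponding $\mathbf u$, where $Q_{\mathbf u}=\langle u(S)\,\boldsymbol\eta^\top\mathbf v\rangle$. Direct summation gives
$$
Q_{\mathbf u}=(\boldsymbol\xi\mathbf u)^\top\mathbf v+\frac{(\Sigma_0\mathbf u)(\Sigma_1\mathbf v)-(\Sigma_1\mathbf u)(\Sigma_0\mathbf v)}{nr}. \tag{B.7}
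$$
Here $\Sigma_1$ and $\Sigma_0$ sum over treated and control units. The second term appears only under complete random assignment, where $r_i=r$ and $p_i=p$. We use (B.7) to define $Q_{\mathbf u}$ on all of $\{0,1\}^n$.

**Step 2: Gradient bound.** For any random vector $\mathbf w$,
$$
\mathbf w^\top\mathbf v-(\mathbf w^\top\mathbf v)^S=\mathbf v^\top(\mathbf w-\mathbf w^S)+\mathbf w^\top(\mathbf v-\mathbf v^S)-(\mathbf w-\mathbf w^S)^\top(\mathbf v-\mathbf v^S).
$$
For $\mathbf w=\boldsymbol\xi\mathbf u\in\mathcal U$, (B.5) and (B.6) give
$$
|\nabla(\mathbf w^\top\mathbf v)|\lesssim\|\mathbf v\|+\|\mathbf w\|+\|\bar{\mathbf g}\|\lesssim N.
$$
For $\mathbf w=\mathbf d$ or $\mathbf 1-\mathbf d$, the same identity gives the bound $O(\sqrt n)$. Together with (B.5), this shows that each of the four sums in (B.7) has gradient $O(\sqrt n)$. Each has absolute value $O(\sqrt nN)$. By (A.1), $|\nabla Q_{\mathbf u}|\lesssim N$.

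**Step 3: Concentration.** By Lemma B.2, $\Gamma_{W_0}$ and $\Gamma^*_{W_0}$ are within $O(\sqrt s(\nu+\sqrt s))$ of their means in $L^s$. By (A.3) and (B.2),
$$
\mathbb E\Gamma^*_{W_0}=0,\qquad \mathbb E\Gamma_{W_0}=\mathbb E[WW_0]=\sigma^2+O(\sigma).
$$
Since $|\Gamma_{W_0}|\lesssim N^2$, we get $\sigma\lesssim\nu$. The moment bound follows.

**Step 4: The variance.** Under simple random assignment, $\sigma=\sigma_0$. Under complete random assignment, take $u_i=z_ig_i/r$. Step 3 and Lemma B.2 give $2\sigma^2=\mathbb E_0Q_{\mathbf u}+O(\nu)$. The first term of (B.7) has $\mathbb E_0$-mean $2\sigma_0^2$, by (A.3) for the independent design. The second term equals
$$
-\frac{(\Sigma_0\mathbf g)(\Sigma_1\mathbf v)+(\Sigma_1\mathbf g)(\Sigma_0\mathbf v)}{nr^2}.
$$
Neither $g_i$ nor $v_i$ depends on $d_i$, and $\mathbb E_0v_i=\mathbb E_0g_i$. With $\kappa=\sum_i\mathbb E_0g_i$, the treated sums therefore have mean $p\kappa$ and the control sums have mean $(1-p)\kappa$. Their variances are $O(n)$ by Lemma A.1 and Step 2. So the second term has mean $-2\kappa^2/n+O(1)\le C$, and $\sigma^2\le\sigma_0^2+C\nu$. ∎

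**Lemma B.4.** *We have $|\nabla\widehat V|\lesssim N+\sqrt D$. Consequently, for $s\ge2$,*
$$
\|\widehat V-V_0\|_s\lesssim\sqrt s\,(\nu+\sqrt D+\sqrt s).
$$

*Proof.* Let $\boldsymbol\Omega=\mathbf I-\mathbf P+\operatorname{diag}(P_{11},\dots,P_{nn})$. Then $\mathbf 0\preceq\boldsymbol\Omega\preceq2\mathbf I$, $D=\boldsymbol\tau^\top\boldsymbol\Omega\boldsymbol\tau$, and
$$
\widehat V=\boldsymbol\psi^\top\boldsymbol\Omega\boldsymbol\psi+\sum_{i\ne j}(1+P_{ij})c_{ij}.
$$
Since $g_i-g_{ij}=h_{ij}\widetilde y_j\int_0^1\varphi_i'(\varepsilon_i-xh_{ij}\widetilde y_j)\,dx$, each $c_{ij}$ is $h_{ij}^2$ times a smooth function. By Lemma B.1, the last sum has gradient $O(\sqrt{k_\lambda})$.

For the quadratic form, write $\boldsymbol\psi=\boldsymbol\tau+\mathbf u$ with $\mathbf u=\boldsymbol\xi\mathbf g\in\mathcal U$. Its increment is
$$
2(\boldsymbol\Omega\boldsymbol\psi)^\top(\mathbf u-\mathbf u^S)+O(\|\mathbf u-\mathbf u^S\|^2).
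$$
We have $\|\boldsymbol\Omega\boldsymbol\psi\|\lesssim\sqrt D+N$ and $\bar g(S)^2\lesssim\bar g(S)$. So (B.5) gives the gradient bound, and Lemma B.2 gives the moment bound. ∎

### B.3. Proofs for Section 3

*Proof of Theorem 1.* Unbiasedness is $\mathbb EW=0$ in (A.3). Lemma B.4 bounds $\operatorname{Var}(\widehat V)$, since $\nu^2+D\lesssim n$. The claims for simple random assignment follow from (B.1), (B.3), and (B.4). For complete random assignment, Lemma B.3 and (B.3) give
$$
\sigma^2\le\|\mathbf e\|^2+Ck_\lambda+C\nu\le\big((\|\mathbf e\|^2+Ck_\lambda)^{1/2}+C\big)^2 .
$$
Now apply (B.1). ∎

*Proof of Theorem 2.* Divide $G$, $\overline G$, and $W_0$ by $\sigma$, and apply (A.4) and (A.5) at the threshold $x$. This gives
$$
|\mathbb P(W_0\le\sigma x)-\Phi(x)|\le\frac{2\,\mathbb E|\Gamma_{W_0}-\sigma^2|+2\,\mathbb E|\Gamma^*_{W_0}|}{\sigma^2}+\frac{\mathbb E|W-W_0|}{\sigma}\lesssim\frac\nu{\sigma^2},
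$$
by Lemma B.3 and (B.2). Replacing $W_0$ by $W$ costs $O(1/\sigma)=O(\nu/\sigma^2)$, again by (B.2). Bound $\nu$ by (B.1). ∎

*Proof of Theorem 3.* Put
$$
s=2t^2,\qquad \bar\sigma^2=\max\{V_0,\,bk_\lambda,\,t^2\},\qquad \Lambda=\nu+\sqrt D+t .
$$
By (B.3) and (B.4), $\Lambda^2\lesssim V_0+k_\lambda+t^2\lesssim\bar\sigma^2/b$.

**Step 1: Absorbing the standard error.** Define
$$
Y=t\,(V_0-\widehat V)_+/\bar\sigma,\qquad F=W_0+Y .
$$
Let $x=\max\{\widehat\sigma^2,t^2\}$. Then $\bar\sigma^2-x\le(V_0-\widehat V)_+$ and $\sqrt x\ge\bar\sigma-(\bar\sigma^2-x)_+/\bar\sigma$. Hence
$$
t\widehat\sigma+t^2\ge t\sqrt x\ge t\bar\sigma-Y. \tag{B.8}
$$

**Step 2: The hypotheses of Lemma A.2.** By (B.2) and Lemma B.4,
$$
\|F-W\|_s\lesssim1+t^2\Lambda/\bar\sigma\lesssim t^2/b .
$$
By Cauchy–Schwarz and the gradient bound in Lemma B.4,
$$
|\Gamma_Y|+|\Gamma_Y^*|\lesssim\langle\overline G^2\rangle^{1/2}|\nabla Y|\lesssim tN(N+\sqrt D)/\bar\sigma .
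$$
Since $\|N\|_{2s}\lesssim\Lambda$, the right side has $L^s$ norm $O(t\Lambda^2/\bar\sigma)=O(t\bar\sigma/b)$. The quantities $\Gamma_F$ and $\Gamma_F^*$ are linear in $F$. Lemma B.3 therefore gives
$$
\|\Gamma_F-\sigma^2\|_s+\|\Gamma_F^*\|_s\lesssim t\bar\sigma/b,\qquad \sigma^2\le\bar\sigma^2+Ct\bar\sigma/b .
$$

**Step 3: Conclusion.** We have $t(\bar\sigma^2+Ct\bar\sigma/b)^{1/2}\le t\bar\sigma+Ct^2/b$. So Lemma A.2 yields a constant $C_2$ with
$$
\mathbb P(F>t\bar\sigma+C_2t^2/b)\le1-\Phi(t).
$$
If $W>t\widehat\sigma+Kt^2/b$, then (B.2) and (B.8) give $F>t\bar\sigma+Kt^2/b-t^2-C$. This is at least $t\bar\sigma+C_2t^2/b$ when $K\ge C_2+1+C$, which proves the upper tail bound.

Because $\rho$ is odd, changing the sign of all outcomes changes the sign of $W$ and leaves $\widehat\sigma$ unchanged. This gives the lower tail.

Finally, Lemma B.4 with $s=2$ gives $\mathbb E|\widehat V-V_0|\lesssim(V_0+k_\lambda)^{1/2}$. Therefore
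$$
\mathbb E\widehat\sigma\le\big(V_0+k_\lambda+\mathbb E|\widehat V-V_0|\big)^{1/2}\le(V_0+k_\lambda)^{1/2}+C .
$$
By (B.1), (B.3), and $\sum_iP_{ii}\tau_i^2\le4k_\lambda$, we have $V_0\le V_*+Ck_\lambda$. ∎

### B.4. Proof of Theorem 4

Fix an honest interval $I$. We may assume that $I\subseteq[-2,2]$, and we set $I=[-2,2]$ on data outside $[-1,1]^n$. Write $Z=n|I|/2$, and let $R$ be the supremum of $\mathbb EZ$ over populations with $V_*\le V$.

**Part (a).** Let $J$ be the set of units with leverage one, and put
$$
n'=n-j\ge n/2,\qquad x=\sqrt{\frac{\log n}{n}},\qquad 4\varsigma^2=\frac{V}{(n-k)(1+7x)} .
$$
Draw a population at random, independently of the assignment. For $i\in J$, the two potential outcomes are independent uniform signs. For $i\notin J$, set
$$
y_i^{(1)}=\varsigma(\zeta_i+\zeta_0),\qquad y_i^{(0)}=\varsigma(\zeta_i-\zeta_0),
$$
with independent standard normal $\zeta_0,\zeta_1,\dots,\zeta_n$.

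The projection $\mathbf I-\mathbf H$ annihilates constants and vectors supported on $J$. So $V_*$ is distributed as $4\varsigma^2\chi^2_{n-k}$. Laurent and Massart (2000) show that $\mathbb P(\chi_d^2>d+2\sqrt{du}+2u)\le e^{-u}$. Taking $u=\log n$ gives $\mathbb P(V_*>V)\le1/n$.

Since $4\varsigma^2\le1/(2\log n)$, each outcome leaves $[-1,1]$ with probability at most $2/n^2$. The population thus satisfies Assumption 1 and $V_*\le V$ except with probability at most $5/n$. Averaging over populations and assignments, and using $Z\le2n$,
$$
\mathbb P(\tau\in I)\ge1-\alpha-5/n,\qquad \mathbb EZ\le R+10. \tag{B.9}
$$

For $i\notin J$ we observe $z_iy_i=\varsigma(\zeta_0+z_i\zeta_i)$. Given the data, $\zeta_0$ is therefore normal with variance $1/(n'+1)$. Conditionally, $n\tau$ is a normal variable plus $j$ independent signs, with total variance
$$
w^2=\frac{4\varsigma^2n'^2}{n'+1}+j\lesssim n .
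$$
If $w=0$, there is nothing to prove. Otherwise, split the normal part into many small independent summands and apply the Berry–Esseen theorem. The conditional law is within $Cj/w^3\le C/w$, in Kolmogorov distance, of a normal law with variance $w^2$. By concavity of $\Phi$ on $[0,\infty)$,
$$
\mathbb P(\tau\in I\mid\text{data})\le2\Phi(Z/w)-1+\frac Cw\le1-\alpha+2\Phi'(t)\Big(\frac Zw-t\Big)+\frac Cw .
$$
Taking expectations and using (B.9) gives $R\ge tw-C/\Phi'(t)$.

Let $V'=Vn'/(n-k)\le2V$. Then $w^2\ge V'(1-1/n')/(1+7x)+j$, so
$$
\sqrt{V'+j}-w\le\sqrt{V'}\,(1/n'+7x)\lesssim1 .
$$
This proves (a).

**Part (b).** Let $l=\lfloor\log_4(1/(8\alpha))\rfloor$, so that $1\le l\le n/4$. Let $I_0$ be the interval reported when all observed outcomes are zero. It may depend on the assignment.

Consider the population with $y_i^{(1)}=1$ on a uniformly random set of $l$ units and all other potential outcomes zero. Its average effect is $l/n$. Let $\mathcal E$ be the event that at least $n/2$ units are controls, so $\mathbb P(\mathcal E)\ge1/2$. Given any assignment in $\mathcal E$, all $l$ units are controls with probability at least $4^{-l}$. Honesty therefore gives
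$$
\mathbb P(\mathcal E,\ l/n\notin I_0)\le4^l\alpha\le1/8 .
$$
Honesty at the zero population gives $\mathbb P(0\notin I_0)\le\alpha$. So $I_0$ contains both $0$ and $l/n$ with probability at least $1/4$.

The zero population has $V_*=0$, and hence $R\ge l/8$. Since $l$ is at least a constant multiple of $\log(1/\alpha)$ and $t^2\le2\log(1/\alpha)$, the claim follows. ∎
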